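# How Wide Must a Variational Sparse Autoencoder Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a sparse autoencoder need a separate block of latent coordinates for every manifold in its data? The recovery theorem of Lu, Zhu, He and Wipf (2025) for their VAEase model reserves such blocks: for manifolds of dimensions $r_1,\dots,r_n$ it requires latent width $\kappa\ge\sum_i r_i$. We remove the dependence on $n$, allowing arbitrary topology and arbitrary intersections. With $r=\max_i r_i$, optimal solutions recover every manifold dimension as soon as $\kappa\ge r$. If the Lipschitz constant of the encoder mean is fixed in advance, $\kappa\ge 2r+1$ suffices on compact data. The first threshold is optimal, and so is the second for encoders with bounded outputs. We also determine the optimal loss to second order as the decoder variance $\gamma$ vanishes, and improve the reconstruction guarantee from $o(1)$ to $O(\gamma\log\log\log(1/\gamma))$. The second-order term shows that inactive coordinates carry information through the gate. As a result, the $O(\gamma)$ rate originally asserted for active variances needs a logarithmic correction, whose total exponent we identify.

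## 1. Introduction

Many datasets are better described by a union of manifolds than by a single one (Brown et al., 2023). A sparse code for such data should use as many coordinates at a point as the dimension of the manifold through that point. Lu et al. (2025) designed VAEase for this purpose. It is a variational autoencoder (VAE) in which each latent sample is multiplied by one minus its posterior standard deviation before decoding.

Their main result, Theorem 4.5, states that global minimizers reconstruct the data and use $r_i$ active coordinates on the $i$-th manifold. It assumes that each manifold has a single chart and that $\kappa\ge\sum_i r_i$. For a thousand ten-dimensional manifolds this means 10,000 coordinates. We show that 10 suffice, or 21 under a fixed Lipschitz bound on the encoder mean. Our contributions are as follows.

- **Optimal width.** We prove recovery at width $r=\max_i r_i$ (Theorem 4.4). With a uniformly Lipschitz encoder mean we prove it at width $2r+1$, together with a matching obstruction (Theorem 4.6). The manifolds need not have global charts and may intersect in any way.
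- **Rates.** We obtain the first two terms of the optimal loss, with explicit bounds on the reconstruction error and on the probability of a wrong dimension count.
- **A correction.** With an unconstrained variance network, the active variances cannot all be $O(\gamma)$ when $1\le r_i<\kappa$ (Corollary 4.5). For disjoint single-chart manifolds, a Lipschitz bound on that network restores this rate (Theorem 4.7).

These results concern global optimization of the population loss. We make no claims about training dynamics or finite samples.

## 2. Basics of Gated Variational Autoencoding

### 2.1 The VAEase Formulation

Let $x\in\mathbb R^d$ have law $\omega$. A model consists of an encoder mean $\mu(x)\in\mathbb R^\kappa$, standard deviations $\sigma(x)\in(0,\infty)^\kappa$, and a decoder $f:\mathbb R^\kappa\to\mathbb R^d$. With $\varepsilon\sim\mathcal N(0,I)$, put
$$z=\mu+\sigma\odot\varepsilon,\qquad \tilde z=(\mathbf 1-\sigma)\odot z,\qquad D(x)=\mathbb E_\varepsilon\|x-f(\tilde z)\|^2 .$$
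The factor $1-\sigma_j$ is the *gate* of coordinate $j$, and the reconstruction error is $\mathcal R=\mathbb E D$. At decoder variance $\gamma$, the VAEase loss is $\mathcal L=\frac d2\log(2\pi\gamma)+\mathbb E\ell$, where
$$\ell=\frac W2+S-\frac\kappa2,\qquad W=\frac D\gamma+\|\mu\|^2+\|\sigma\|^2,\qquad S=\sum_j\log\frac1{\sigma_j}. \tag{1}$$
Throughout, $\Lambda=\log(1/\gamma)$ and limits are taken as $\gamma\to0$.

### 2.2 Existing Guarantees

**Variational models.** Dai and Wipf (2019) and Zheng et al. (2022) relate the vanishing posterior variances of an optimal VAE to the dimension of one manifold. The latter also treat unions when a conditioning variable is supplied. Koehler et al. (2022) show that training can overestimate the dimension. The theorem of Lu et al. (2025) is the closest result to ours, and we know of no later improvement of it.

**Deterministic models.** Kvalheim and Sontag (2023) reconstruct disjoint compact manifolds at width $r$ outside a set of small measure. Yan et al. (2026) analyze denoising autoencoders on separated manifolds at a width depending on the total number of charts. Neither work concerns the number of active coordinates selected by a loss.

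**Embeddings.** Birbrair et al. (2020) embed closed semialgebraic sets of dimension $r$ bi-Lipschitzly in $\mathbb R^{2r+1}$. We need this for unions with no tameness assumption, and derive it from an extension theorem of David and Semmes (1991).

## 3. What an Inactive Coordinate Can Transmit

Lu et al. point out that passing $\sigma$ directly to the decoder would open an unpenalized channel. A weaker channel survives in the gate.

If $\sigma_j=1-t$ with $t$ small, the decoder receives approximately $t(\mu_j+\varepsilon_j)$. This reveals the order of magnitude of $t$ at bounded KL cost. A Lipschitz decoder can distinguish about $\Lambda$ orders of magnitude between $\gamma^{1/4}$ and $\gamma^{1/8}$, provided it uses them only for very small corrections. Each inactive coordinate can therefore carry one low-order digit of an active coordinate, saving about $\log\Lambda$ in loss.

We prove that no larger saving is possible, and that opening the gate forfeits it. At second order, the loss thus contains an $\ell_0$ penalty of weight $\log\Lambda$. This penalty forces the correct dimension count without any regularity of the encoder.

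Sending low-order digits separately is a familiar idea from binning (Wyner and Ziv, 1976) and hybrid source-channel coding (Kleiner and Rimoldi, 2009). Our lower bound combines a standard rate-distortion argument (see Kawabata and Dembo, 1994) with the likelihood envelope of Shtarkov (1987). Li (2026) notes, for a different architecture, the risk that a decoder amplifies a small gate.

**Table 1.** Comparison of guarantees.

| Result | Encoder | Manifolds | Width | $\mathcal R$ |
|---|---|---|---|---|
| Lu et al. | Lipschitz mean | one chart each | $\sum_i r_i$ | $o(1)$ |
| Theorem 4.4(a) | no fixed Lipschitz bound | any topology and intersections | $r$ | $O(\gamma\log\log\Lambda)$ |
| Theorem 4.6 | $L$-Lipschitz $\mu$ | the same, compact | $2r+1$ | $o(\gamma\Lambda)$ |
| Theorem 4.7 | $L$-Lipschitz $\mu,\sigma$ | disjoint, compact, one chart each | $r$ | $O(\gamma)$ |

## 4. Comparative Analysis

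We first fix the assumptions and then state the results. Proofs are in Appendix B.

### 4.1 Preliminaries

**Definition 4.1 (Data).** A *$k$-patch* is a nonempty closed subset of $\mathbb R^d$ with a bi-Lipschitz map, its *chart*, into $\mathbb R^k$. We assume $\omega=\sum_{i=1}^n\alpha_i\omega_i$, with $\alpha_i>0$ and probability measures $\omega_i$, such that:

- $\omega_i$ has a density $p_i$ with respect to $\nu_i$, the $r_i$-dimensional Hausdorff measure on a finite union $\mathcal M_i$ of $r_i$-patches;
- $\mathbb E_i\|x\|^2$ and $\mathbb E_i\log_+p_i$ are finite, where $\mathbb E_i$ is expectation under $\omega_i$;
- at most one $r_i$ is zero, and that $\mathcal M_i$ is a single point.

We write $r=\max_i r_i\ge1$ and $\bar r=\sum_i\alpha_ir_i$. The data are *compact* if $\mathcal X=\bigcup_i\mathcal M_i$ is compact.

Every compact $C^1$ submanifold is a finite union of patches. Bi-Lipschitz charts and second moments are also used in the proof of Lu et al. The density condition is stronger than their requirement that lower-dimensional submanifolds be null. Appendix A.2 shows that their requirement alone is insufficient.

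**Definition 4.2 (Model classes).** Fix $L$ independently of $\gamma$. In every class the decoder is $L$-Lipschitz.

- In $\mathcal F_0$, the maps $\mu,\sigma$ are Lipschitz with no prescribed constant. Our results also hold if they are merely measurable.
- In $\mathcal F_1$, the mean $\mu$ is $L$-Lipschitz on $\mathcal X$ and $\sigma$ is measurable. The subclass $\mathcal F_1^b$ also requires $\|\mu\|,\|\sigma\|\le L$.
- In $\mathcal F_2$, both $\mu$ and $\sigma$ are $L$-Lipschitz on $\mathcal X$.

A *solution* is any model whose loss is within $1$ of the infimum over its class. In particular, every global minimizer is a solution.

Lu et al. require Lipschitz encoder and decoder means and place no condition on $\sigma$. The classes $\mathcal F_0$ and $\mathcal F_1$ cover the two readings of this requirement, according to whether the encoder's constant may depend on $\gamma$. Some bound on the decoder's constant is indispensable (Appendix A.1).

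**Definition 4.3 (Active and closed coordinates).** The active set is $\mathcal A(x)=\{j:\sigma_j^2(x)\le\gamma\Lambda^{18\kappa}\}$. Coordinate $j$ is *closed* at $x$ if $|1-\sigma_j(x)|\le\eta:=\Lambda^{-\log\Lambda}$, and *open* otherwise.

The exponent $18\kappa$ is only a convenient choice, but Corollary 4.5 shows that a logarithmic factor is necessary. In all results, $L$ is any fixed number above a threshold depending on the data and $\kappa$. Implied constants depend only on the data, $\kappa$ and $L$.

### 4.2 Global Solutions at the Minimal Width

**Theorem 4.4.** *Assume one of the following:*

- *(a) the class is $\mathcal F_0$ and $\kappa\ge r$;*
- *(b) the class is $\mathcal F_1$, the $\mathcal M_i$ are disjoint compact $r_i$-patches, and $\kappa\ge r$;*
- *(c) the class is $\mathcal F_1$, the $\mathcal M_i$ are compact $r_i$-patches, and $\kappa\ge\sum_i r_i$.*

*Then*
$$\inf\mathcal L=\frac d2\log(2\pi\gamma)+\frac{\bar r}2\Lambda-\sum_{i:\,r_i\ge1}\alpha_i(\kappa-r_i)\log\Lambda+O(\log\log\Lambda). \tag{2}$$
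*Every solution satisfies $\mathcal R=O(\gamma\log\log\Lambda)$ and*
$$\omega_i\big(|\mathcal A(x)|\ne r_i\big)=O\Big(\frac{\log\log\Lambda}{\log\Lambda}\Big)\qquad\text{for all } i. \tag{3}$$
*If $r_i\ge1$, the other $\kappa-r_i$ coordinates are closed outside a set whose measure obeys the same bound, and*
$$\frac1{\log\Lambda}\sum_{j\in\mathcal A(x)}\log\frac{\sigma_j^2(x)}\gamma\ \longrightarrow\ 2(\kappa-r_i)\qquad\text{in }\omega_i\text{-probability}. \tag{4}$$

Since $|\mathcal A(x)|\le\kappa$, the condition $\kappa\ge r$ is necessary for every dataset. Case (c) is included for comparison with the original statement, in which "active" means $\sigma_j^2=O(\gamma)$.

**Corollary 4.5.** *In any case of Theorem 4.4, suppose $1\le r_i<\kappa$. For every fixed $K$, solutions satisfy*
$$\omega_i\big(\sigma_j^2(x)\le K\gamma\text{ for at least } r_i\text{ indices } j\big)\to0 .$$

The literal $O(\gamma)$ statement therefore fails for the uniform law on two disjoint segments, at every $\kappa\ge2$. Exact minimizers exist there in $\mathcal F_1$ (Appendix A.3). Dimension recovery itself survives, in the form (3).

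### 4.3 Uniformly Lipschitz Encoders

A fixed Lipschitz bound prevents the encoder mean from cutting the data into charts. The required width is still independent of $n$.

**Theorem 4.6.** *Let the data be compact and $\kappa\ge2r+1$. Solutions in $\mathcal F_1$ or $\mathcal F_1^b$ satisfy $\mathcal R=o(\gamma\Lambda)$ and $\omega_i(|\mathcal A(x)|\ne r_i)\to0$ for all $i$.*

*Conversely, for each $r\ge1$ there are compact data with all $r_i=r$ such that $\inf_{\mathcal F_1^b}\mathcal R>0$ for every $\kappa\le2r$ and every $L$.*

The obstruction uses Lipschitz components and bounded encoder outputs. We do not claim that $2r+1$ is necessary for smooth components or unbounded outputs.

The last result shows that the logarithmic factor in (4) comes from rapid variation of the gate.

**Theorem 4.7.** *Let the $\mathcal M_i$ be disjoint compact $r_i$-patches and $\kappa\ge r$. Solutions in $\mathcal F_2$ satisfy $\mathcal R=O(\gamma)$. Uniformly in $K\ge2$ and small $\gamma$, outside a set of $\omega_i$-measure $O(1/\log K)$, the $r_i$ smallest variances lie in $[\gamma/K,K\gamma]$ and all others are at least $1/K$.*

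## 5. Conclusions

The width VAEase needs for dimension recovery is governed by the largest manifold dimension, regardless of how many manifolds there are. Its gate also transmits about $\log\log(1/\gamma)$ nats per inactive coordinate, which both enlarges the active variances and rewards sparsity. Whether trained networks exploit this channel remains open, as does the true order of the remainder in (2).

## Appendix A. Further Analysis of the Assumptions

Since $\log s\le s^2/4$ for $s>0$, equation (1) gives a bound that we use repeatedly:
$$\ell\ge\frac W4+\sum_j\log_+\frac1{\sigma_j}-\frac\kappa2. \tag{5}$$

### A.1 Why the Decoder Needs a Bound

Fix $\gamma$, compact data and a finite net $x_1,\dots,x_N$. Encode points nearest to $x_b$ by $\mu=0$, $\sigma_1=1-Q^{-3b}$, and all other $\sigma_j=1$. Take a Lipschitz decoder with values in the convex hull of the data that returns $x_b$ when $Q^{-3b-1}\le|\tilde z_1|\le Q^{-3b+1}$. Letting $Q\to\infty$ and then refining the net drives $\mathbb E\ell$ to its lower bound $0$, with no active coordinates.

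### A.2 Why a Density Condition Is Needed

Consider the natural measure on the planar four-corner Cantor set of ratio $1/100$. A compact $C^1$ arc meets each sufficiently small construction square inside a thin strip, so it misses one of the four children. All $C^1$ curves are therefore null, and this measure qualifies as two-dimensional data under the definition of Lu et al.

However, the set is bi-Lipschitz equivalent to a four-piece Cantor subset of the line with the same ratio. Coding it in one coordinate with variance $\gamma$ gives $\mathbb E\ell\le\Lambda/2+O(1)$. By (5), a solution has two active coordinates on at most $1/2+o(1)$ of the mass.

### A.3 Existence of Minimizers

Consider $\mathcal F_1$ with compact data and fixed $\gamma$. Projecting the decoder onto the convex hull of $\mathcal X$ does not increase the loss. By (5) and the Lipschitz bound, the encoder means of a minimizing sequence are uniformly bounded. Arzelà–Ascoli gives locally uniform limits of $\mu$ and $f$ along a subsequence.

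Comparison with $\sigma=\mathbf 1$ confines the pointwise optimal $\sigma(x)$ to a fixed compact subset of $(0,\infty)^\kappa$, on which $\ell$ converges uniformly. A measurable choice of optimal $\sigma(x)$ for the limiting pair is a minimizer.

## Appendix B. Technical Proofs

We take $\gamma$ small and write $c,C$ for positive constants independent of $\gamma$. Lipschitz maps are extended by Kirszbraun's theorem, and bounded maps are kept bounded by projection onto a ball.

The charts give $\nu_i(B(y,\rho))\le C\rho^{r_i}$ for all $y$ and $\rho$. They also show that the part of a $k$-patch in a ball of radius $R$ can be covered by $C(R/\rho)^k$ sets of diameter $\rho\le R$.

For $I\subseteq\{1,\dots,\kappa\}$, let $P_I$ set the coordinates outside $I$ to zero, and put
$$\Omega_I=\{z:\ z_j\ge1\ (j\in I),\quad |z_j|\le\tfrac12\ (j\notin I)\}.$$
Distinct regions $\Omega_I$ are at distance at least $1/2$. Uniformly bounded, uniformly Lipschitz maps on them therefore glue to one such map on $\mathbb R^\kappa$.

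### B.1 Proof of Theorem 4.4

Put $b_i=\frac{r_i}2\Lambda-(\kappa-r_i)\log\Lambda$ if $r_i\ge1$, and $b_i=0$ otherwise. We first construct a model with
$$\mathbb E\ell\le\sum_i\alpha_ib_i+C\log\log\Lambda. \tag{6}$$
We then prove a matching lower bound whose nonnegative remainder terms describe all solutions.

**A noiseless sparse code.** We find a measurable map $h$ with $\mathbb E\|h\|^2<\infty$, measurable supports $I(x)$, and a Lipschitz map $g$ such that, for $\omega_i$-almost every $x$,
$$|I(x)|=r_i,\qquad g(P_{I(x)}h(x))=x,\qquad h_j(x)\ge2\ \ (j\in I(x)),\qquad |h_j(x)|\le C\ \ (j\notin I(x)).$$
List the patches by increasing dimension and assign each point to the first patch containing it. For $\omega_i$-almost every point, this patch has dimension $r_i$. The atom $x_0$, if present, has empty support.

In case (a), number the patches of positive dimension $a=0,\dots,n'-1$, and let $C_0\ge1$ bound the bi-Lipschitz constants of their charts. Split the points assigned to patch $a$ into shells $2^k\le1+\|x\|<2^{k+1}$, $k\ge0$. On each shell, let the leading coordinates of $h$ be the chart, translated so that each lies in
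$$C_02^{k+3}\,\big[\,n'+a,\ n'+a+\tfrac12\,\big].$$
Set the other coordinates to zero, and set $h(x_0)=0$.

The intervals for distinct pairs $(a,k)$ and $(a',k')$ with $k\le k'$ are at distance at least $2^{k'+1}$. The corresponding data points are at distance at most $2^{k'+2}$. Also $\|h(x)\|\asymp1+\|x\|$ on all shells. Hence $h$ has a Lipschitz inverse $g$ and a finite second moment.

In case (b), place translated charts in the leading coordinates so that their images are disjoint. In case (c), extend each chart to $\mathcal X$, give it its own block of coordinates, and translate so that all coordinates are at least $2$. Let $I(x)$ be the block of the patch assigned to $x$. In both cases $h$ is Lipschitz. The codes of different patches are at positive distance and $\mathcal X$ is bounded, so $g$ is Lipschitz too.

**A decoder that reads the gates.** Set
$$\delta=\sqrt\gamma,\qquad Q=\Lambda^{2\kappa},\qquad \beta=\Big\lfloor\frac{\Lambda}{24\log Q}\Big\rfloor,\qquad t_b=\gamma^{1/4}Q^{3b}\quad(0\le b<\beta).$$
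Then $t_b\le\gamma^{1/8}$, and the bands $E_b=\{u:t_b/Q\le|u|\le t_bQ\}$ are at mutual distance at least $\gamma^{1/4}$.

Fix a nonempty proper support $I$. Put $a=\min I$ and $N=\beta^{\kappa-|I|}$, so that $N^2\le Q$. For $k\in\mathbb Z$, let $(b_j(k))_{j\notin I}$ be the base-$\beta$ digits of $k\bmod N$. Define
$$G_k=\{z:\ |z_a-k\delta|\le N\delta/4,\quad z_j\in E_{b_j(k)}\ (j\notin I)\},\qquad c_I(z)=k\delta-z_a\ \text{ on } G_k .$$
Distinct sets $G_k$ are at distance at least $N\delta/2$. If the indices are congruent modulo $N$, coordinate $a$ separates them. Otherwise a digit differs, and $\gamma^{1/4}\ge N\delta$.

Since $|c_I|\le N\delta/4$, the function $c_I$ is 1-Lipschitz on $\bigcup_kG_k$. Extend it to $\mathbb R^\kappa$ preserving both bounds. On $\Omega_I$ put $\Phi(z)=P_Iz+c_I(z)e_a$, where $e_a$ is the $a$-th basis vector. Omit the correction term if $I$ is empty or full.

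The maps $\Phi-\mathrm{id}$ are uniformly bounded and uniformly Lipschitz on the regions $\Omega_I$, so they glue. The decoder $f=g\circ\Phi$ has a Lipschitz constant independent of $\gamma$.

**The upper bound.** Take $\mu=h$, and write $H=1+\|h(x)\|$ and $I=I(x)$. If $I$ is nonempty and proper, let $k=\lfloor h_a(x)/\delta\rfloor$ and
$$\sigma_a=\frac{N\delta}{H\log\Lambda},\qquad \sigma_j=\frac\delta H\ \ (j\in I\setminus\{a\}),\qquad \sigma_j=1-t_{b_j(k)}\ \ (j\notin I).$$
For $j\in I$ we have $|\tilde z_j-h_j|\le\sigma_jH(1+|\varepsilon_j|)$. For $j\notin I$ we have $|\tilde z_j|\le\gamma^{1/8}(C+|\varepsilon_j|)$. The error $\xi=\|\Phi(\tilde z)-P_Ih(x)\|$ therefore obeys three bounds.

1. Always, $\xi\le C(1+\|\varepsilon\|)$.
2. If $\|\varepsilon\|\le\Lambda$, then $\tilde z\in\Omega_I$ and $\xi\le CN\delta(1+\|\varepsilon\|)$.
3. If $\|\varepsilon\|\le\frac18\log\Lambda$ and $|h_j+\sigma_j\varepsilon_j|\ge1/Q$ for all $j\notin I$, then $\tilde z\in\Omega_I\cap G_k$ and $\xi\le C\delta(1+\|\varepsilon\|)$.

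The event $|h_j+\sigma_j\varepsilon_j|<1/Q$ confines $\varepsilon_j$ to an interval of length at most $4/Q$. The integral of $(1+\|\varepsilon\|)^2$ over this event is thus $O(1/Q)$. Gaussian tail bounds now give
$$D\le C\,\mathbb E_\varepsilon\xi^2\le C\gamma+CN^2\gamma\big(Q^{-1}+e^{-(\log\Lambda)^2/200}\big)+Ce^{-\Lambda^2/4}\le C\gamma .$$
If $I$ is full, take all $\sigma_j=\delta/H$, and again $D\le C\gamma$. If $I$ is empty, take $\sigma=\mathbf 1$, and $D=0$.

Thus $\mathbb EW=O(1)$. Since $\log\beta=\log\Lambda-O(\log\log\Lambda)$, we also have $S\le b_i+r_i\log H+C\log\log\Lambda$ for $\omega_i$-almost every $x$. This proves (6).

To obtain a Lipschitz encoder in case (a), approximate $\mu$ and $\log\sigma$ in $L^2(\omega)$ by Lipschitz maps, keeping $\log\sigma\le0$. At fixed $\gamma$, the loss $\ell$ is continuous in these variables and bounded by a multiple of $1+\|x\|^2+\|\mu\|^2+\|\log\sigma\|^2$. Its expectation therefore converges.

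**A lower bound that counts open gates.** Now fix a solution. By (5) and (6), $\mathbb EW=O(\Lambda)$. The set $T=\{W\le\Lambda^2\}$ therefore satisfies $\omega(T^c)=O(1/\Lambda)$.

Fix $i$ with $r_i\ge1$. Let $J(x)$ be the set of open coordinates and $m=|J|$. Define
$$U=\sum_j\log_+\frac{\sqrt\gamma}{\sigma_j},\qquad V=\frac W4+S-U-\frac{r_i}2\Lambda+(\kappa-m)\log\Lambda .$$
By (1),
$$\ell-b_i=\frac W4+U+V+(m-r_i)\log\Lambda-\frac\kappa2. \tag{7}$$
We claim that
$$\int_Te^{-V}\,d\nu_i\le C(\log\Lambda)^{2\kappa}. \tag{8}$$

For $x\in T$, put $s_j=\max(\sigma_j,\sqrt\gamma)$. Put $u_j=1-\sigma_j$ if $|1-\sigma_j|\ge\gamma$, and $u_j=\gamma$ otherwise. Let $z'=u\odot(\mu+s\odot\varepsilon)$, with density $q_x$. Then $\mathbb E_\varepsilon\|z'-\tilde z\|^2\le\kappa\gamma+4\gamma^2\Lambda^2$, so
$$\mathbb E_\varepsilon\|x-f(z')\|^2\le2D+C\gamma .$$

The envelope $w_{a,b}(y)=\sup_{a\le t\le b}\mathcal N(y\mid0,2t^2)$ is at most $C\min(1/a,\,1/|y|,\,b/y^2)$. Its integral is therefore at most $C(1+\log(b/a))$. Consequently
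$$w_J(y)=\prod_{j\in J}w_{\eta,\Lambda}(y_j)\prod_{j\notin J}w_{\gamma,\eta}(y_j)\qquad\text{satisfies}\qquad\int w_J\le C(\log\Lambda)^{2\kappa}\Lambda^{\kappa-|J|}.$$
For $x\in T$, the function $w_{J(x)}$ dominates the density of $\mathcal N(0,2\,\mathrm{diag}(u)^2)$. Rescaling coordinates gives
$$\mathbb E_\varepsilon\log\frac{q_x(z')}{w_J(z')}\le\mathrm{KL}\big(\mathcal N(\mu,\mathrm{diag}(s)^2)\,\|\,\mathcal N(0,2I)\big)\le\frac{\|\mu\|^2+\|\sigma\|^2}4+S-U+C .$$
By Jensen's inequality under $q_x$,
$$e^{-W/4-S+U}\le C\int e^{-\|x-f(y)\|^2/(8\gamma)}\,w_{J(x)}(y)\,dy .$$
The bound on balls gives $\int e^{-\|x-v\|^2/(8\gamma)}\nu_i(dx)\le C\gamma^{r_i/2}$ for every $v\in\mathbb R^d$. Integrate the last display over the points of $T$ with a given open set $J$, multiply by $\gamma^{-r_i/2}\Lambda^{|J|-\kappa}$, and sum over $J$. This proves (8).

With $G=(\log\Lambda)^{2\kappa}$, the negative part of $V$ satisfies $V_-\le e^{-V}/(p_iG)+\log_+p_i+\log G$ wherever $p_i>0$. Hence
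$$\mathbb E_i[\mathbf 1_TV_-]\le C\log\log\Lambda. \tag{9}$$

**Too few open gates are rare.** Let $F=T\cap\{m<r_i\}$. Note that $W=\mathbb E_\varepsilon[\|x-f(\tilde z)\|^2/\gamma+\|z\|^2]$. For $x\in F$, some realization thus has $\|x-f(\tilde z)\|\le\sqrt\gamma\Lambda$ and $\|z\|\le\Lambda$. For this realization, $\|\tilde z\|\le\Lambda^2$ and $\|\tilde z-P_J\tilde z\|\le\eta\Lambda$.

It follows that $F$ is covered by $C(\Lambda/\eta)^{r_i-1}$ balls of radius $C\eta\Lambda$. Therefore $\nu_i(F)\le C\Lambda^{2r_i-1}\eta\le\eta^{2/3}$. Markov's inequality for $\log_+p_i$ gives
$$\omega_i(F)\le\eta^{-1/3}\nu_i(F)+\omega_i(p_i>\eta^{-1/3})\le\frac C{(\log\Lambda)^2}. \tag{10}$$

**Structure of solutions.** On $T$ we use (7), (9) and (10). On $T^c$ we use $\ell-b_i\ge W/4-C\Lambda$. Together they give
$$\mathbb E_i\ell-b_i\ge\mathbb E_i\Big[\frac W4+\mathbf 1_T\big(U+|V|+|m-r_i|\log\Lambda\big)\Big]-C\log\log\Lambda. \tag{11}$$
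For the atom we use (5). Summing with weights $\alpha_i$ and comparing with (6) proves (2). It also shows that the expectation on the right of (11) is $O(\log\log\Lambda)$, and that $\ell(x_0)=O(\log\log\Lambda)$. Thus $\mathcal R\le\gamma\,\mathbb EW=O(\gamma\log\log\Lambda)$. By (5), the atom has no active coordinate.

For $r_i\ge1$, Markov's inequality shows that outside a set of $\omega_i$-measure $O(\log\log\Lambda/\log\Lambda)$,
$$x\in T,\qquad m=r_i,\qquad W/4+U+|V|\le\tfrac12\log\Lambda .$$
At such a point, the definition of $V$ yields
$$\sum_{j\in J}\log\frac{\sigma_j}{\sqrt\gamma}=(\kappa-r_i)\log\Lambda+\frac W4-U-V+O(\eta). \tag{12}$$
The negative summands on the left total $-U$. Each summand is therefore at most $\kappa\log\Lambda$, so $J=\mathcal A(x)$. This proves (3) and the assertion about closed coordinates. Dividing (12) by $\log\Lambda$ and using the bound on the expectation in (11) proves (4). ∎

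### B.2 Proof of Corollary 4.5

For small $\gamma$, coordinates with $\sigma_j^2\le K\gamma$ are active. If there are at least $r_i$ of them and $|\mathcal A(x)|=r_i$, the sum in (4) is at most $r_i\log K$. By (3) and (4), the event in question has probability tending to zero. ∎

### B.3 Two Lemmas for Lipschitz Encoders

We use the following theorem of David and Semmes (1991, §17), as stated by Azzam and Schul (2012, Theorem 1.9). *If $m\ge2k+1$, every $\Theta$-bi-Lipschitz map from a compact subset of $\mathbb R^k$ into $\mathbb R^m$ extends to a $C(\Theta,k,m)$-bi-Lipschitz map $\mathbb R^k\to\mathbb R^m$.*

**Lemma B.1.** *Let $Y$ be a nonempty finite union of compact $k$-patches, let $Z$ be a compact $k$-patch, and let $m\ge2k+1$. Every bi-Lipschitz map $h:Y\to\mathbb R^m$ has a bi-Lipschitz extension to $Y\cup Z$.*

*Proof.* Write $\rho(x)=\mathrm{dist}(x,Y)$. We first embed $Z$ compatibly with $h$, and then move its image away from $h(Y)$.

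Fix $\epsilon>0$. Repeatedly choose a point $x_a$ minimizing $\rho$ on what remains of $Z$, and delete all $x$ with $\|x-x_a\|<4\rho(x)+\epsilon$. The remainder stays compact and the chosen points are $\epsilon$-separated, so the process ends. Let $y_a\in Y$ be nearest to $x_a$.

Distinct chosen points satisfy $\|x_a-x_{a'}\|\ge4\max(\rho(x_a),\rho(x_{a'}))$, so $x_a\mapsto y_a$ is 2-bi-Lipschitz. Apply the extension theorem in the chart of $Z$ to $x_a\mapsto h(y_a)$. This gives maps $H_\epsilon:Z\to\mathbb R^m$ that are bi-Lipschitz uniformly in $\epsilon$.

A point $x$ deleted by $x_a$ has $\rho(x_a)\le\rho(x)$. Hence $\|H_\epsilon(x)-h(y)\|\le C(\|x-y\|+\epsilon)$ for all $y\in Y$. A subsequential limit $H$ as $\epsilon\to0$ is bi-Lipschitz on $Z$, and together with $h$ it defines a Lipschitz map on $Y\cup Z$.

Next, the Vitali covering lemma gives a new countable family of points $x_a\in Z\setminus Y$ with the following properties. With $\rho_a=\rho(x_a)$, the balls $B(x_a,\rho_a/20)$ are disjoint, and the balls $B_a=B(x_a,\rho_a/4)$ cover $Z\setminus Y$. If $2B_a$ meets $2B_{a'}$, then $\rho_{a'}\le3\rho_a$ and conversely. By volume comparison, each doubled ball meets boundedly many others. The doubled balls therefore split into finitely many families, each consisting of disjoint balls.

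Let $\phi_a$ be a $(4/\rho_a)$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $B_a$ and $0$ outside $2B_a$. Process the families in order. At stage $l$, add $\sum_a\phi_av_a$ to the current map $H$, where $a$ ranges over family $l$ and $\|v_a\|\le\epsilon_l\rho_a$ with $\epsilon_l<1$.

To choose $v_a$, observe that for $0<\lambda<1$ the set
$$\{h(y)-H(x):\ y\in Y,\ x\in Z\cap B_a\}\cap B(0,2\rho_a)$$
is covered by $C\lambda^{-2k}$ balls of radius $\lambda\rho_a$. Their doubles have total volume at most $C\lambda^{m-2k}\rho_a^m$. For a small $\lambda=\lambda_l$ independent of $a$, they cannot cover $B(0,\epsilon_l\rho_a)$. Choosing $v_a$ outside them gives $\mathrm{dist}(H(x),h(Y))\ge\lambda_l\rho_a$ on $Z\cap B_a$ after stage $l$.

Set $\epsilon_{l+1}=\min(\epsilon_l/2,\lambda_l/12)$. Later stages then move these values by at most $6\epsilon_{l+1}\rho_a\le\lambda_l\rho_a/2$. The total perturbation vanishes on $Y$ and is $16\epsilon_1$-Lipschitz. For small $\epsilon_1$, the final map $H$ is thus bi-Lipschitz on $Z$, is jointly Lipschitz with $h$, and satisfies $\mathrm{dist}(H(x),h(Y))\ge c\rho(x)$.

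Finally, let $x\in Z$ and $y\in Y$, and let $y_x\in Y$ be nearest to $x$. Then
$$\|x-y\|\le\rho(x)+C\|h(y_x)-h(y)\|\le C\rho(x)+C\|H(x)-h(y)\|\le C\|H(x)-h(y)\|.\qquad∎$$

For the second lemma, order the standard deviations as $\sigma_{(1)}\le\dots\le\sigma_{(\kappa)}$. Fix $i$, write $k=r_i\le\kappa$, and define
$$\zeta=\log_+\frac{\sigma_{(k)}}{\sqrt\gamma},\qquad \Delta=\sum_{j\le k}\Big|\log\frac{\sigma_{(j)}}{\sqrt\gamma}\Big|+\sum_{j>k}\log_+\frac1{\sigma_{(j)}},$$
with $\zeta=0$ if $k=0$. Since $-y=|y|-2y_+$, inequality (5) implies
$$\ell-\frac k2\Lambda\ge\frac W4+\Delta-2k\zeta-\frac\kappa2. \tag{13}$$

**Lemma B.2.** *Let the data be compact and $k\ge1$. There is a constant $w_0$ such that every model in $\mathcal F_1$ satisfies, for $w\ge w_0$ and $K\ge3$,*
$$\nu_i\big(W\le w^2,\ \zeta>\log K\big)\le Cw^{6\kappa}M^{2\kappa}/K,\qquad M=\Lambda+\log w .$$
*In $\mathcal F_2$, one may take $M=\log K$.*

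*Proof.* Put $\tau=K\sqrt\gamma$. We may assume $\tau<w$, since otherwise the set is empty.

Move each $\sigma_j$ by at most $\sqrt\gamma$ to obtain $s_j$ with $s_j\ge\sqrt\gamma$ and $|1-s_j|\ge\sqrt\gamma$. Only values near $0$ or $1$ are moved. On the set in question, $z'=(\mathbf 1-s)\odot(\mu+s\odot\varepsilon)$ therefore satisfies $\mathbb E_\varepsilon\|x-f(z')\|^2\le C\gamma w^2$.

Divide the set into classes by recording the following.

1. The cell containing $x$ in a partition of $\mathcal M_i$ into sets of diameter at most $\tau/w$. There are at most $C(w/\tau)^k$ cells.
2. The set $\{j:\sigma_j\le\tau\}$, which has at most $k-1$ elements, and the corresponding $\mu_j$ to precision $\sqrt\gamma/w$. There are at most $CK^{k-1}$ choices per cell.
3. The signs of $1-s_j$, and the values $\log s_j$ and $\log|1-s_j|$ to precision $w^{-2}$. There are at most $C(w^2M)^{2\kappa}$ choices per cell.

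For the last count, each logarithm ranges over an interval of length $O(\Lambda+\log w)$. In $\mathcal F_2$, each $s_j$ varies by $O(\tau)$ within a cell, so the length is $O(\log K)$.

Between two points of one class, $\mu_j$ changes by at most $Cs_j/w$. Also $s_j$ changes by at most $2w^{-2}\min(s_j,|1-s_j|)\le4w^{-2}s_j|1-s_j|$. Since $|\mu_j|\le w$, the mean of $z'_j$ changes by $O(1/w)$ times its standard deviation $s_j|1-s_j|$. That standard deviation changes by a factor $1+O(w^{-2})$. For large $w_0$, the two laws of $z'$ are at total variation distance less than $1/2$.

Under its own law, each point is within $C\sqrt\gamma\,w$ of $f(z')$ with probability at least $3/4$. Some value of $z'$ therefore works for both points, so each class has diameter at most $C\sqrt\gamma\,w$. The total measure is at most
$$C(w/\tau)^kK^{k-1}(w^2M)^{2\kappa}(\sqrt\gamma\,w)^k\le Cw^{6\kappa}M^{2\kappa}/K.\qquad∎$$

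### B.4 Proof of Theorem 4.6

**The encoder mean.** Let $\mathcal X_k$ be the union of the $\mathcal M_i$ with $r_i=k$. Start from one patch of least dimension and add the others in order of increasing dimension using Lemma B.1. Enlarge the target to $\mathbb R^{2k+1}$ when dimension $k$ is reached.

After padding and translation, we obtain a Lipschitz map $h:\mathcal X\to[2,C]^\kappa$ whose first $2k+1$ coordinates form a bi-Lipschitz map $h^k$ on $\mathcal X_k$. Take $\mu=h$.

**Flattening the decoder.** Fix $k\ge1$ with $\mathcal X_k$ nonempty, and let $\Gamma=h^k(\mathcal X_k)\subset\mathbb R^{2k+1}$. This is a finite union of bi-Lipschitz images of compact subsets of $\mathbb R^k$.

Consider a density point of one such subset at which a Lipschitz extension of its parametrization is differentiable. The derivative is injective there, and its range consists exactly of the limiting secant lines of that patch. By the theorems of Rademacher and Lebesgue, almost every point has this property. Applying the same observation to the overlaps shows that, at $\mathcal H^k$-almost every $y\in\Gamma$, all patches through $y$ have the same tangent $k$-plane.

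By the Cauchy–Binet formula, some projection $P_I$ with $|I|=k$ has all singular values at least $\binom{2k+1}k^{-1/2}$ on this plane. With $C_1=2\binom{2k+1}k^{1/2}$, there is thus a radius $\rho>0$ such that
$$\|y-y'\|\le C_1\|P_I(y-y')\|\qquad\text{for all } y'\in\Gamma\text{ with }\|y-y'\|<\rho. \tag{14}$$

Fix $\theta>0$. Inner regularity gives one radius $\rho>0$ and compact sets $\Gamma_I\subseteq\Gamma$ with three properties. They are at mutual distance at least $\rho$. Property (14) holds on $\Gamma_I$ with index set $I$. Their union carries at least $1-\theta$ of the image of each $\omega_i$ with $r_i=k$.

Define $\Psi(y)=y$ on $\Gamma$, and
$$\Psi(y+v)=y\qquad\text{for } y\in\Gamma_I,\ \ P_Iv=0,\ \ \|v\|\le\rho/4 .$$
To check that $\Psi$ is well defined and $C_1$-Lipschitz, compare $y+v$ with $y'+v'$, where we may assume $v\ne0$ and $y\in\Gamma_I$. If $\|y-y'\|\ge\rho$, their distance is at least $\|y-y'\|/2$. Otherwise $v'=0$ or $y'\in\Gamma_I$, so $P_I(v-v')=0$ and (14) applies.

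Extend $(h^k)^{-1}\circ\Psi$ to a bounded Lipschitz map on $\mathbb R^{2k+1}$. On $\Omega_{\{1,\dots,2k+1\}}$, let $f$ apply this map to the first $2k+1$ coordinates. On $\Omega_\emptyset$, let $f$ equal the atom, if there is one. The glued decoder has a Lipschitz constant independent of $\theta$ and $\gamma$.

**The upper bound.** Give the atom $\sigma=\mathbf 1$. Assign every other $x$ to the least $k$ with $x\in\mathcal X_k$, and set $\sigma_j=1$ for $j>2k+1$. If $h^k(x)\in\Gamma_I$, set $\sigma_j=\sqrt\gamma$ on $I$ and $\sigma_j=1/\Lambda$ on the other leading coordinates. If $h^k(x)$ lies in no $\Gamma_I$, set all leading $\sigma_j=\sqrt\gamma$. This model lies in $\mathcal F_1^b$.

The event $\|\varepsilon\|>\Lambda^{2/3}$ has probability $o(\gamma)$. Off this event, for small $\gamma$, the code lies in the correct region, and the coordinates with $\sigma_j=1/\Lambda$ are displaced by less than $\rho/4$ in total. The map $\Psi$ removes this displacement, so $D\le C\gamma$. Hence $\limsup\mathbb E\ell/\Lambda\le\bar r/2+\kappa\theta$. As $\theta$ was arbitrary, every solution satisfies
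$$\mathbb E\ell\le\frac{\bar r}2\Lambda+o(\Lambda). \tag{15}$$

**Counting active coordinates.** For a solution, $\mathbb EW=O(\Lambda)$, so $\omega(W>\Lambda^2)\to0$. Lemma B.2 with $w=\Lambda$ and $K=\Lambda^{9\kappa}$ bounds the corresponding $\nu_i$-measure by $C/\Lambda$. Absolute continuity then gives $\omega_i(\zeta>9\kappa\log\Lambda)\to0$. Thus at least $r_i$ coordinates are active with probability tending to one.

Since $\zeta\le\Lambda/2+\sqrt W$, it also follows that $\mathbb E_i\zeta=o(\Lambda)$. Now (13) and (15) give $\mathbb E_i[W+\Delta]=o(\Lambda)$ for all $i$. In particular $\mathcal R=o(\gamma\Lambda)$. An additional active coordinate would force $\Delta\ge\Lambda/3$, which has probability $o(1)$.

**An obstruction at width $2r$.** Let $\Sigma$ be the $r$-skeleton of a $(2r+2)$-simplex, placed in the ball of radius $1/2$ in $\mathbb R^{2r+2}$. Let $n_0$ be its number of $r$-faces. The van Kampen–Flores theorem states that there is no continuous injection $\Sigma\to\mathbb R^{2r}$ (Matoušek, 2003, Chapter 5).

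Call a set *$(q,\Theta)$-coverable* if it is a union of $q$ sets, each admitting a $\Theta$-bi-Lipschitz map into $\mathbb R^{2r}$. This property passes to subsets and is invariant under similarities. For all integers $q,\Theta\ge1$, we construct a set $X_{q,\Theta}$ in the unit ball that is not $(q,\Theta)$-coverable.

Take $X_{1,\Theta}=\Sigma$. Given $X_{q,\Theta}$, let $N_\epsilon$ be a maximal $\epsilon$-separated subset of $\Sigma$, and consider
$$N_\epsilon+\tfrac\epsilon{24}X_{q,\Theta}.$$
Suppose this set is $(q+1,\Theta)$-coverable along a sequence $\epsilon\to0$. Each small copy of $X_{q,\Theta}$ must meet all $q+1$ covering sets. The first covering set therefore comes within $2\epsilon$ of every point of $\Sigma$. Extend its embedding to a $\Theta$-Lipschitz map, translate it to vanish at the origin, and pass to a locally uniform limit. The limit is $\Theta$-bi-Lipschitz on $\Sigma$, a contradiction. Some small $\epsilon$ therefore defines $X_{q+1,\Theta}$.

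The number of patches does not depend on $\Theta$. To see this, let $P$ be a patch in the unit ball with a 3-bi-Lipschitz chart $\psi$, translated so that $\|\psi\|\le6$. Suppose centers $y_a$ lie in an $r$-plane, identified with $\mathbb R^r$, and satisfy $\|y_a-y_{a'}\|\ge24\max(s_a,s_{a'})$. Then
$$y_a+s_ap\ \longmapsto\ y_a+s_a\psi(p)\qquad(p\in P)$$
is again 3-bi-Lipschitz. Indeed, distances between different copies equal $\|y_a-y_{a'}\|$ up to a relative error of $1/12$ in the domain and $1/2$ in the image. Grouping $N_\epsilon$ by faces shows inductively that $X_{q,\Theta}$ is a union of at most $n_0^q$ such patches, each a finite union of $r$-simplices.

Now let $q=4^r$ and
$$\mathcal X=\{0\}\cup\bigcup_{\Theta\ge1}2^{-\Theta}\big(e_1+\tfrac1{48}X_{q,\Theta}\big).$$
The same chart construction, extended to $0$ by continuity, writes $\mathcal X$ as a union of at most $n_0^q$ compact $r$-patches of finite positive measure. Give each its uniform law. The mixture satisfies Definition 4.1 and has support $\mathcal X$, and $\mathcal X$ is not $(q,\Theta)$-coverable for any $\Theta$.

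Suppose $\kappa\le2r$ and some sequence in $\mathcal F_1^b$ has $\mathcal R\to0$. Project the decoders onto the convex hull of $\mathcal X$. Along a subsequence, the encoder means and decoders converge locally uniformly to $L$-Lipschitz maps $\mu$ and $f$, and $D(x)\to0$ almost everywhere.

For such an $x$, let $s\in[0,L]^\kappa$ be a limit point of its standard deviations. Dominated convergence and continuity give
$$f\big((\mathbf 1-s)\odot(\mu(x)+s\odot v)\big)=x\qquad\text{for every } v\in\mathbb R^\kappa .$$
Choose $v_j=-\mu_j(x)/s_j$ whenever $s_j>0$. Then $f(P_I\mu(x))=x$ for $I=\{j:s_j=0\}$.

The closed sets $\{x\in\mathcal X:f(P_I\mu(x))=x\}$ thus cover almost all of $\mathcal X$, and hence all of it. There are $2^\kappa\le q$ of them, and on each the map $P_I\mu$ is $\max(L,1)$-bi-Lipschitz. This contradicts the construction of $\mathcal X$. ∎

### B.5 Proof of Theorem 4.7

Use the noiseless code of case (b) in Appendix B.1. Take $\mu=h$ and $f=g$, with $\sigma_j=\sqrt\gamma$ on $I(x)$ and $\sigma_j=1$ elsewhere. The patches are at positive distance, so this model belongs to $\mathcal F_2$. It has $D=O(\gamma)$, and every solution therefore satisfies $\mathbb E\ell\le\bar r\Lambda/2+O(1)$.

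Fix a solution and an index $i$ with $k=r_i\ge1$. Put $\zeta'=\zeta\,\mathbf 1\{W\le16k\zeta\}$, so that $2k\zeta\le W/8+2k\zeta'$. For large integers $l$, apply Lemma B.2 with $K=e^l$ and $w^2=16k(l+1)$. This gives
$$\nu_i(l<\zeta'\le l+1)\le Cl^{5\kappa}e^{-l}.$$
Since $\nu_i$ is finite, $\int e^{\zeta'/2}d\nu_i\le C$. The inequality $py\le p\log_+p+e^y$ then yields $\mathbb E_i\zeta'=O(1)$.

By (13),
$$\mathbb E_i\ell-\frac{r_i}2\Lambda\ge\mathbb E_i\Big[\frac W8+\Delta\Big]-C,$$
and this also holds for the atom. Summing and comparing with the upper bound gives $\mathbb E_i[W+\Delta]=O(1)$ for all $i$. Hence $\mathcal R=O(\gamma)$. The asserted variance bounds hold whenever $\Delta\le\frac12\log K$, and Markov's inequality completes the proof. ∎
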